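# On the rate of gradient consistency of the integral entropy function for simple bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral entropy function $\gamma_\rho$ is a gradient consistent smoothing of the value function $V$ of a nonconvex lower level program. We study how fast its derivatives converge at almost every value of the upper level variable. The lower level feasible set is a cube in $\mathbb R^m$, and the objective is only assumed to be of class $C^s$, $s\ge2$. The answer changes at $s=m+1$. For $s<m+1$, we show that the elementary rate $\sqrt{\ln\rho/\rho}$ for the gradients cannot be improved and that the Hessians can be unbounded at almost every point, even if $V\equiv0$ and the lower level solution is unique. For $s>m+1$, we prove that almost everywhere the gradients converge at a rate $\rho^{-1/2-\theta}$, with $\theta>0$, and the Hessians converge to the Alexandrov Hessian of $V$. No convexity, uniqueness or growth condition is needed. For fixed $m$ and large $s$, the optimal exponent for the gradients is $1-(m+1)/s+O(s^{-2})$.

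**Key Words.** Bilevel program, value function, integral entropy function, gradient consistent property, Laplace integral, lower bound.

**Mathematics Subject Classification.** 90C26, 90C31, 49J52, 41A60.

## 1 Introduction

A simple bilevel program has the form

$$\text{(SBP)}\qquad \min_{x\in X,\ y\in S(x)}F(x,y),\qquad S(x):=\operatorname*{argmin}_{y\in Y}f(x,y),$$

where $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$. When $f(x,\cdot)$ is not convex, the constraint $y\in S(x)$ is commonly written as $f(x,y)\le V(x)$, with $V(x):=\min_{y\in Y}f(x,y)$. Following Fang and Wu [6], Lin, Xu and Ye [10] replaced the nonsmooth function $V$ by the *integral entropy function*

$$\gamma_\rho(x):=-\rho^{-1}\ln\int_Y\exp[-\rho f(x,y)]\,dy .$$

Their algorithm rests on the gradient consistent property [10, Theorems 5.4 and 5.5]: the distance from $\nabla\gamma_\rho(z)$ to the Clarke generalized gradient $\partial V(x)$ tends to zero as $z\to x$ and $\rho\to\infty$. Alcantara and Takeda [1] extended this property to certain nonsmooth objectives. These results are qualitative and of first order.

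We ask how far they can be improved. If $f\in C^2$, then $V$ has a second order expansion at almost every $x$. How fast does $\nabla\gamma_\rho(x)$ approach $\nabla V(x)$ at a typical point? Does $\nabla^2\gamma_\rho(x)$ approach $\nabla^2V(x)$?

Laplace's method answers both questions when the lower level solution is unique, interior and nondegenerate. The extensions of that method known to us impose some other structure, such as a nondegenerate manifold of minimizers [7], a Jacobian condition [4], a Polyak–Łojasiewicz condition [11], or a stratified set of minimizers [8]. Rates for the related soft Moreau envelope of a convex function are given in [12]. Without such structure, a standard semiconcavity argument (Proposition 2.2) gives

$$|\nabla\gamma_\rho(x)-\nabla V(x)|=O\big(\sqrt{\ln\rho/\rho}\big)\quad\text{for almost every }x. \tag{1.1}$$

That argument gives no pointwise convergence of the Hessians.

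We take $Y=[-1,1]^m$ and assume only that $f\in C^s$ for a real number $s\ge2$. Our results are as follows.

- If $s<m+1$, the rate in (1.1) cannot be replaced by any function of smaller order, and $\nabla^2\gamma_\rho(x)$ can be unbounded in $\rho$ for almost every $x$ (Theorem 3.1). In the examples $V\equiv0$ and $S(x)\equiv\{0\}$, so regularity of $V$ or $S$ does not help.
- If $s>m+1$, the rate always improves by a power of $\rho$, and the Hessians converge almost everywhere at a polynomial rate (Theorem 4.1).
- Let $\alpha(s,m)$ be the supremum of the numbers $a$ such that, for all $n$ and all $f\in C^s$, the left side of (1.1) is $O(\rho^{-a})$ almost everywhere. For $s\ge m+1$ we have (Corollary 5.1)

$$1-\frac{m+1}{s}\ \le\ \alpha(s,m)\ \le\ \frac{(s-1)^2}{s(s-1)+m(s-2)}. \tag{1.2}$$

In particular, $\alpha(s,m)>1/2$ if and only if $s>m+1$. The threshold does not involve $n$. We do not determine $\alpha(s,m)$ exactly for $s>m+1$, and we leave the convergence of the Hessians open at $s=m+1$.

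Several ideas come from earlier work. The examples adapt Whitney's construction of a function with an interval of critical values [14]. The positive results use Yomdin's method of replacing a function by its Taylor polynomials on small cubes [15, 16]. Differentiating a free energy after a change of variables is familiar in statistical physics [9]. Sard type theorems for value functions [2] are related in spirit, but they concern exact minimizers, whereas $\gamma_\rho$ depends on all approximate minimizers. Our main step shows that, for $s>m+1$ and most $x$, every $\delta$-minimizer can be moved with $x$ over a distance much greater than $\sqrt\delta$ and remain an $O(\delta)$-minimizer.

Section 2 collects the tools. Section 3 contains the examples, Section 4 treats $s>m+1$, and Section 5 treats large $s$. Section 6 lists the remaining questions.

For noninteger $s$, the class $C^s$ consists of the functions whose derivatives of order $\lfloor s\rfloor$ are locally Hölder continuous with exponent $s-\lfloor s\rfloor$. The letters $c,C$ denote positive constants that may change from line to line, and $C_x$ may also depend on $x$. Measures of exceptional sets are outer Lebesgue measures. Auxiliary symbols are local to each section.

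## 2 Preliminaries

Let $f\in C^2(\mathbb R^n\times\mathbb R^m)$ and $S_\delta(x):=\{y\in Y:f(x,y)\le V(x)+\delta\}$. For fixed $x$, let $\mu_\rho$ be the probability measure on $Y$ with density proportional to $\exp[-\rho f(x,y)]$. With expectations taken under $\mu_\rho$, differentiation under the integral gives

$$\nabla\gamma_\rho=\mathrm E\,\nabla_xf,\qquad \nabla^2\gamma_\rho=\mathrm E\,\nabla^2_{xx}f-\rho\,\mathrm{Cov}(\nabla_xf). \tag{2.1}$$

**Lemma 2.1** *For $x$ in a bounded set and $\rho\ge2$,*
$$c\rho^{-m}\le\int_Y\exp[-\rho(f(x,y)-V(x))]\,dy\le2^m .$$
*Consequently $|\gamma_\rho-V|\le C\ln\rho/\rho$, and $\mu_\rho(Y\setminus S_\delta(x))\le C\rho^{-3}$ whenever $\rho\delta\ge(m+3)\ln\rho$.*

**Proof.** The integrand is at most $1$. It is at least $c$ within distance $1/\rho$ of a minimizer, and at most $\exp[-\rho\delta]$ outside $S_\delta(x)$. ■

The function $V$ is locally semiconcave, so the following theorem applies.

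**Proposition 2.1 (Alexandrov's theorem)** [3] *For almost every $x$, $V$ is differentiable at $x$ and there is a symmetric matrix $\nabla^2V(x)$ with*
$$V(x+z)=V(x)+\nabla V(x)^Tz+\tfrac12z^T\nabla^2V(x)z+o(|z|^2).$$

We call such points *regular*. At a regular point, $\nabla V(x)=\nabla_xf(x,y)$ for every $y\in S(x)$, because $x$ minimizes $f(\cdot,y)-V$.

**Proposition 2.2** *The estimate in* (1.1) *holds at every regular point.*

**Proof.** By (2.1), $\nabla^2\gamma_\rho\preceq CI$ near $x$. Together with Lemma 2.1, this gives
$$(\nabla\gamma_\rho(x)-\nabla V(x))^Tz\ge-C\ln\rho/\rho-C_x|z|^2$$
for small $z$. Apply it to all $z$ with $|z|^2=\ln\rho/\rho$. ■

**Remark 2.1** To prove almost everywhere estimates for $\nabla\gamma_\rho-\nabla V$ and $\nabla^2\gamma_\rho-\nabla^2V$, it suffices to treat $n=1$ and $x\in[0,1]$. Indeed, one applies that case on all lines in the directions $e_i$ and $e_i+e_j$, and then uses Fubini's theorem and polarization at regular points.

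Let $f\in C^s$ with $s>2$. On a cube of side $h\le1$ in a fixed bounded set, the Taylor polynomial $P$ of degree $\lceil s\rceil-1$ at the center satisfies

$$|D^i(f-P)|\le Ch^{s-i},\qquad i=0,1,2. \tag{2.2}$$

We call a set or function *tame* if it is semialgebraic and the number and degrees of its defining polynomials are bounded in terms of $s$ and $m$. The coefficients are unrestricted. Parts (1)–(3) below can be found in [5], and part (4) in [13].

**Proposition 2.3**

(1) *A set defined from tame sets by a first order formula of bounded length is tame. A tame set-valued map has a tame selection on its domain.*

(2) *After $O(1)$ points are removed, the domain of a tame function $\phi$ of one variable consists of $O(1)$ intervals on which $\phi$ is $C^1$ and monotone. Hence $\int|\phi'|\le C(\sup\phi-\inf\phi)$.*

(3) *A bounded tame subset of $\mathbb R\times\mathbb R^m$ is a disjoint union of $O(1)$ tame $C^1$ cells. In a cell, $x$ ranges over a point or an open interval, and each $y_i$ satisfies either $y_i=\xi_i$ or $\xi_i<y_i<\xi_i'$, where $\xi_i,\xi_i'$ are tame $C^1$ functions of $(x,y_1,\dots,y_{i-1})$.*

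(4) *For every $\eta>0$, the minimum of $k$ continuous tame functions on an interval coincides with one of them on each member of a partition into $O(k^{1+\eta})$ subintervals.*

A cell is parametrized by $x$ and the numbers $u_i\in(0,1)$ defined by $y_i=\xi_i+u_i(\xi_i'-\xi_i)$. By following a segment in these coordinates, we can join any two points of a cell by a continuous tame path in the cell along which $x$ is monotone.

## 3 Lower bounds

In this section $n=1$, $s\ge2$ and $(s,m)\ne(2,1)$. Put
$$\lambda:=\frac{\max\{s-1-m,0\}}{s-1},\qquad \nu:=m-1+\lambda>0 .$$
For a large integer $J$, let
$$h:=2^{-J},\qquad L:=h^\lambda,\qquad w:=Lh^m=h^{1+\nu},\qquad M:=\begin{cases}1,&s<m+1,\\ J^{2s+1}L^{2-s},&s\ge m+1.\end{cases}$$
We have $wh^{1-s}\le L^{2-s}\le M$, and the first inequality is an equality if $s\ge m+1$.

The building block is a function with $h^{-m}$ wells in $y$. Each well is the lowest one when $x$ lies in a particular interval of length $w$, modulo $L$.

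**Lemma 3.1** *There exist a $C^\infty$ function $\varphi\ge w^2$ on $\mathbb R\times\mathbb R^m$ and disjoint congruent cubes $Q\subset[0,1]^m$, of side between $h/2$ and $h$, labelled bijectively by the points $a_Q\in\{w/2,3w/2,\dots,L-w/2\}$, with the following properties. Write*
$$\sigma_Q(x):=\frac L\pi\sin\frac{\pi(x-a_Q)}L .$$

(1) $\|\varphi\|_{C^s}\le CM$.

(2) *If $y\in Q$ and $|\sigma_Q(x)|<2h$, then $\varphi=\sigma_Q(x)^2+w^2+wh(1-\psi_Q(y))$. The functions $\psi_Q:Q\to[0,1]$ are translates of one another and equal $1$ on the concentric cube of half the side.*

(3) *At all other points, $\varphi\ge wh$.*

**Proof.** The cube of level $0$ is $Q_0=[0,1]^m$. To obtain the cubes of level $j$, divide each cube of level $j-1$ into $2^m$ equal cubes and shrink these about their centers by the factor $1-(j+1)^{-2}$. Their sides lie between $2^{-j-1}$ and $2^{-j}$. The cubes in the statement are those of level $J$.

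Assign the interval $[0,L]$ to $Q_0$, and divide the interval of each cube equally among its children. Let $a_Q$ be the midpoint of the interval of $Q$, and define $\sigma_Q$ as above. If $Q$ has level $j$ and parent $Q'$, then
$$|\sigma_Q-\sigma_{Q'}|\le|a_Q-a_{Q'}|\le\tfrac12L2^{-m(j-1)}\le2^{-j}. \tag{3.1}$$

Choose smooth cutoffs with values in $[0,1]$ as follows. The function $\chi_Q$ equals $1$ on $Q$, is supported inside the unshrunk cube, and satisfies $|D^i\chi_Q|\le C_i(j^22^j)^i$. The function $\zeta$ equals $1$ on $[-2,2]$ and vanishes outside $(-3,3)$. At level $J$, the function $\psi_Q$ is as in (2), is supported inside $Q$, and satisfies $|D^i\psi_Q|\le C_ih^{-i}$. Define
$$\varphi_0:=\sigma_{Q_0}^2+\sum_{j=1}^J\ \sum_{Q\text{ of level }j}\chi_Q(y)\,\zeta(2^j\sigma_Q(x))\,(\sigma_Q^2-\sigma_{Q'}^2),$$
$$\varphi:=\varphi_0+w^2+wh\Big(1-\sum_{Q\text{ of level }J}\psi_Q\Big).$$

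By (3.1), wherever the weight $\chi_Q\zeta(2^j\sigma_Q)$ is nonzero, the weights of all ancestors of $Q$ equal $1$. The sum therefore telescopes, and at each point $\varphi_0$ is a convex combination of some $\sigma_Q^2$ and $\sigma_{Q'}^2$. This proves $\varphi\ge w^2$ and (2). It also proves (3) when $y$ lies in no cube of level $J$.

Suppose that $y$ lies in a cube of level $J$ and that (2) does not apply. If all weights along the chain of cubes containing $y$ equal $1$, then $\varphi_0\ge4h^2$. Otherwise let $Q$, of level $j$, be the first cube in the chain with weight less than $1$. Then $|\sigma_Q|>2\cdot2^{-j}$ and $|\sigma_{Q'}|>2^{-j}$, so $\varphi_0\ge h^2\ge wh$. This proves (3).

For (1), let $\ell_j:=\min\{L,2^{-j}\}$. On the support of a term of level $j$, the derivatives of order $i\ge0$ of
$$\sigma_Q-\sigma_{Q'},\qquad \sigma_Q+\sigma_{Q'},\qquad \zeta(2^j\sigma_Q)$$
are $O(L2^{-mj}\ell_j^{-i})$, $O(\ell_j^{1-i})$ and $O(\ell_j^{-i})$, respectively. Terms of one level have disjoint supports. By interpolation, their sum has $C^s$ norm at most
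$$Cj^{2s}L2^{-mj}\ell_j^{1-s}=Cj^{2s}\max\{2^{-mj}L^{2-s},\ L2^{j(s-1-m)}\}.$$
This is summable in $j$ if $s<m+1$, and is at most $CJ^{2s}L^{2-s}$ otherwise. The remaining terms have norm at most $C(L^{2-s}+wh^{1-s})$. ■

We now let copies of the block accumulate at the minimizer. Their wells contain no solution, but for suitable $\rho$ they carry almost all the mass of $\mu_\rho$.

**Theorem 3.1** *In each of the following cases there is $f\in C^s(\mathbb R\times\mathbb R^m)$ with $V\equiv0$, $S(x)\equiv\{0\}$ and the stated property.*

(1) *Let $2\le s<m+1$, and let $\omega(\rho)>0$ be any given function tending to $0$. For almost every $x$,*
$$\limsup_{\rho\to\infty}\frac{|\gamma_\rho'(x)|}{\omega(\rho)\sqrt{\ln\rho/\rho}}=\infty,\qquad \liminf_{\rho\to\infty}\gamma_\rho''(x)=-\infty .$$

(2) *Let $s\ge m+1$ and $(s,m)\ne(2,1)$. For almost every $x$ and every $a>(s-1)/(s+\nu)$, we have $\limsup_{\rho\to\infty}\rho^a|\gamma_\rho'(x)|=\infty$.*

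**Proof.** Put $p:=s+\nu/2$. We choose $r_1=1/10,\ J_1,\ r_2,\ J_2,\dots$ in this order, with $r_{k+1}\le r_k/10$. Let $\varphi_k,M_k,h_k$ correspond to $J_k$, and put $\kappa_k:=r_k^p/M_k$. The cubes $B_k:=r_k[1,4]^m\subset Y$ are disjoint.

Take a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[0,1]^m$ and is supported in $(-1,2)^m$. With $\tilde y:=y/r_k-(2,\dots,2)$, define
$$f(x,y):=(1-\chi(\tilde y))|y|^p+\chi(\tilde y)\,\kappa_k\varphi_k(x,\tilde y)\quad\text{for }y\in B_k,$$
and let $f(x,y):=|y|^p$ elsewhere. The modification on $B_k$ has $C^s$ norm at most $Cr_k^{p-s}$. Hence $f\in C^s$, with a bound on $\mathbb R\times Y$ that is independent of all choices. Moreover $f(x,0)=0$ and $f(x,y)>0$ for $y\ne0$.

Once $J_k$ is chosen, we take $r_{k+1}$ so small that all later blocks have total volume at most $\exp[-1/h_k]$. It remains to choose $J_k$. We drop the index $k$ and let $J\to\infty$, with $r$ and the earlier blocks fixed.

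Consider the points $x$ with
$$w/8\le\operatorname{dist}(x,\,w/2+w\mathbb Z)\le3w/8, \tag{3.2}$$
and the parameters
$$\rho=\frac{T}{\kappa w^2},\qquad c_1J\le T\le c_2J,$$
where $c_1,c_2$ will depend only on $s,m$. Since $\kappa w^2\le wh^{s-1}=h^{s+\nu}$, we have $\rho\ge h^{-s-\nu}$ for large $J$. Also $\ln\rho\le C_1J$ for large $J$, where $C_1$ depends only on $s,m$.

Let $d_Q$ be the distance from $x$ to $a_Q+L\mathbb Z$, and let $Q_*$ minimize it. For $Q\ne Q_*$, (3.2) gives $d_{Q_*}\le3d_Q/5$. As $2d_Q/\pi\le|\sigma_Q|\le d_Q$ and $2/\pi>3/5$, it follows that
$$\sigma_Q^2-\sigma_{Q_*}^2\ge cd_Q^2. \tag{3.3}$$
We identify each $Q$ with its copy in $B_k$ and split $\int_Y\exp[-\rho f]\,dy$ into three parts.

(a) *The cubes with $|\sigma_Q(x)|<2h$.* Such a cube has mass
$$m_Q=b\exp[-T(1+\sigma_Q^2/w^2)],$$
where $b\ge c(rh)^m$ does not depend on $Q$. In particular $m_{Q_*}\ge c(rh)^m\exp[-2T]$, which is bounded below by a power of $h$. On $Q$ the derivative $f_x=2\kappa\sigma_Q\sigma_Q'$ does not depend on $y$, and $|f_x|\le2\kappa d_Q$. On $Q_*$ we have $|f_x|\ge c\kappa w$. By (3.3),
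$$\sum_{Q\ne Q_*}(1+d_Q/w)\,m_Q=o(m_{Q_*}).$$

(b) *The rest of $B_k$, and all other blocks.* On the rest of $B_k$ and on the earlier blocks, $f\ge\kappa wh$ for large $J$, so $\rho f\ge Th^{-\nu}$. The later blocks have volume at most $\exp[-1/h]$. Thus this part has mass smaller than every power of $h$.

(c) *The complement of the blocks.* Here $f_x=0$. The mass is at most $C\rho^{-m/p}\le Ch^{m+\nu'}$, where $\nu':=m\nu/(2p)$.

Take $c_1:=\nu'/4$. At $T=c_1J$ the mass of part (c) is $o(m_{Q_*})$. Hence $\mu_\rho(Q_*)\to1$, and (2.1) gives
$$|\gamma_\rho'(x)|\ge c\kappa w=c\sqrt{\kappa T/\rho}\ge c\sqrt{\kappa\ln\rho/\rho}. \tag{3.4}$$

In case (2), $\kappa w=h^{s-1+o(1)}$ and $\rho=h^{-s-\nu+o(1)}$. We choose $J\ge k$ so large that $|\gamma_\rho'(x)|\ge\rho^{-(s-1)/(s+\nu)-1/k}$.

In case (1), $\kappa=r^p$ does not depend on $J$. For large $J$, the right side of (3.4) therefore exceeds $k\,\omega(\rho)\sqrt{\ln\rho/\rho}$. Next take $c_2:=c_1+(m+3)C_1$. At $T=c_2J$ we have $\rho f>(m+3)\ln\rho$ on $Q_*$, so $\mu_\rho(Q_*)\to0$ by Lemma 2.1. By continuity, $\mu_\rho(Q_*)=1/2$ for some intermediate $T$. For this $T$, part (c) has probability $1/2-o(1)$. Hence $\mathrm{Var}(f_x)\ge c\kappa^2w^2$, and by (2.1),
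$$\gamma_\rho''(x)\le C-c\kappa T\le-k$$
for large $J$. We fix $J\ge k$ with both properties.

All these estimates are uniform over the points satisfying (3.2). For each $k$ those points form a periodic set of density $1/2$, and the periods tend to zero. For any $k_0$, the set of points that fail (3.2) for all $k\ge k_0$ thus has density at most $1/2$ in every interval, and so is null. Almost every $x$ satisfies (3.2) infinitely often, which proves the theorem. ■

## 4 Second order consistency above the threshold

Let $s>m+1$, $\beta:=\min\{1,s-2\}$ and $n=1$. To remove the boundary of $Y$, we replace $f$ by $f(x,\cos y_1,\dots,\cos y_m)$ and keep the name $f$. The new function is even and $2\pi$-periodic in each $y_i$. Its minimum over the torus is $V(x)$, and
$$\exp[-\rho\gamma_\rho(x)]=\int_{(0,\pi)^m}\exp[-\rho f(x,y)]\prod_i\sin y_i\,dy. \tag{4.1}$$
In this section $S_\delta(x)$ is the set of $\delta$-minimizers on the torus, and $\mu_\rho$ is expressed in the new coordinates. Since $f_{yy}$ is bounded, $|f_y|\le C\sqrt\delta$ on $S_\delta(x)$.

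**Definition 4.1** *A track is a triple $a=(x,y,v)$ with $x\in[0,1]$, $y\in S_\delta(x)$ and $v\in\mathbb R^m$. With $z=(x,y)$ and $u=(1,v)$, its slope, curvature and defect are*
$$p:=\nabla f(z)^Tu,\qquad q:=u^T\nabla^2f(z)u,\qquad e_a(t):=V(x)+pt+\tfrac12qt^2-V(x+t).$$

If $|v|\le\Lambda$ and $\Lambda\ge1$, then the inequality $V(x+t)\le f(z+tu)$ and Taylor's formula give
$$e_a(t)\ge-\delta-C\Lambda^3|t|^{2+\beta},\qquad|t|\le1. \tag{4.2}$$
We look for tracks whose defect is also small from above, at one point on each side of $x$.

Fix $A\ge5/\beta$ such that
$$A(s-1-m)\ge4+5/\beta. \tag{4.3}$$
This is where $s>m+1$ is needed. For large $\Lambda$ put
$$r:=\Lambda^{-5/\beta},\qquad h:=\Lambda^{-A},\qquad d:=\Lambda^3h^{s-1}.$$
Then $h^{s-2}\le h^\beta\le r^\beta=\Lambda^{-5}$ and $d\le h\le r$. We call a track *$\Lambda$-admissible* if
$$|v|\le\Lambda,\qquad|f_{xy}(z)+f_{yy}(z)v|\le h^{s-2}.$$

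**Lemma 4.1** *Let $\Lambda$ be large and $\delta\le h^{2s}$. For $x$ outside a set of measure $C/\Lambda$, every $\Lambda$-admissible track $a$ at $x$ admits $t_-<0<t_+$ with*
$$d\le|t_\pm|\le r,\qquad e_a(t_\pm)\le t_\pm^2/\Lambda .$$

**Proof.** An admissible track satisfies
$$\nabla^2f(z)u=\big(q+O(\Lambda h^{s-2}),\ O(h^{s-2})\big). \tag{4.4}$$
Cover $[0,1]\times[0,2\pi]^m$ by $O(r^{-1}h^{-m})$ *columns* $I\times Q$, where $|I|=r$ and $Q$ is a cube of side $h$. Let $a,a'$ be admissible tracks in one column. Comparing $u'^T\nabla^2f(z)u$ with $u^T\nabla^2f(z')u'$ and using (4.4), we get
$$|q-q'|\le C\Lambda^2r^\beta+C\Lambda h^{s-2}\le C\Lambda^{-3}. \tag{4.5}$$

Cover each column by consecutive cubes of side $h$. On such a cube let $P$ be as in (2.2), and let $\mathcal T$ be the set of points where
$$|P_y|\le C_1h^{s-1}\quad\text{and}\quad|P_{xy}+P_{yy}\tilde v|\le C_1\Lambda h^{s-2}\ \text{ for some }|\tilde v|\le\Lambda .$$
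For a suitable constant $C_1$, the tame set $\mathcal T$ contains the point $z$ of every admissible track in the cube. Split $\mathcal T$ into $O(1)$ cells.

Write $t:=x'-x$. Call $a$ and $a'$ *partners* if either $|t|\ge h$, or $|t|\ge d$ and $z,z'$ lie in one cell. We claim that partners satisfy
$$|p'-p-qt|\le C\Lambda^{-2}|t|. \tag{4.6}$$

(i) Let $|t|\ge h$. Then $|z'-z|\le C|t|$. Also $p'=\nabla f(z')^Tu+O(\Lambda\sqrt\delta)$, so
$$p'-p=(z'-z)^T\nabla^2f(z)u+O(\Lambda|t|^{1+\beta}+\Lambda\sqrt\delta).$$
Now (4.6) follows from (4.4).

(ii) Let $|t|\ge d$ and let $z,z'$ lie in one cell. Join them by a tame path in the cell along which $x$ is monotone. At a point of the path, take $\tilde u=(1,\tilde v)$ from the definition of $\mathcal T$. The first component of $\nabla^2P\,\tilde u$ equals
$$u^T\nabla^2P\,\tilde u+O(\Lambda^2h^{s-2})=\tilde u^T\nabla^2f(z)u+O(\Lambda^2h^\beta)=q+O(\Lambda^{-3}).$$
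Let dots denote derivatives along the path. The identity $\dot P_x+\tilde v^T\dot P_y=\dot z^T\nabla^2P\,\tilde u$ yields
$$|\dot P_x-q\dot x|\le C\Lambda^{-3}|\dot x|+C\Lambda h^{s-2}|\dot y|+\Lambda|\dot P_y|.$$
We have $\int|\dot x|=|t|$. By Proposition 2.3(2), $\int|\dot y|\le Ch$ and $\int|\dot P_y|\le Ch^{s-1}$. Therefore
$$|P_x(z')-P_x(z)-qt|\le C\Lambda^{-3}|t|+C\Lambda h^{s-1}.$$
The slopes $p,p'$ differ from $P_x(z),P_x(z')$ by $O(\Lambda h^{s-1})$, and $\Lambda h^{s-1}\le\Lambda^{-2}|t|$. This proves (4.6).

The definition of the defect gives
$$e_a(t)+e_{a'}(-t)=(p-p')t+\tfrac12(q+q')t^2 .$$
For partners the right side is $O(\Lambda^{-2}t^2)$, by (4.5) and (4.6). Apply (4.2) to $a'$ and note that $\delta\le\Lambda^{-6}d^2$. We obtain $e_a(t)\le C\Lambda^{-2}t^2\le t^2/\Lambda$.

It remains to count the tracks without partners. Suppose that $a$ has no partner to its right. Then $x$ is within $h$ of the supremum of the abscissas of admissible tracks in its column, which confines $z$ to $O(1)$ cells. Moreover, $x$ is within $d$ of the corresponding supremum for its cell. The same argument applies on the left. Each column thus contributes a set of measure at most $Cd$. By (4.3), the total is at most
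$$Cdr^{-1}h^{-m}=C\Lambda^{3+5/\beta}h^{s-1-m}\le C/\Lambda. \qquad■$$

The distances $|t_\pm|$ are much larger than $\sqrt\delta$. The next lemma passes to a scale slightly above $\sqrt\delta$, where the defect becomes $O(\delta)$.

**Lemma 4.2** *Let $0<\kappa<1$, $0<d\le r\le1/4$ and $\delta\le\kappa d^2$. Put*
$$\ell:=\delta^{1/2}\kappa^{-1/4},\qquad L:=\delta^{1/2}\kappa^{-3/8}.$$
*Let $\mathcal A$ be a family of tracks, each of which satisfies*

(1) *$e_a(t)\ge-\delta-\kappa t^2$ for $|t|\le4r$;*

(2) *$e_a(t_\pm)\le\kappa t_\pm^2$ for some $t_-<0<t_+$ with $d\le|t_\pm|\le r$.*

*Then, for $x$ outside a set of measure $C\kappa^{1/8}\ln(2/d)$, every $a\in\mathcal A$ at $x$ admits $\tau_-<0<\tau_+$ with*
$$\ell\le|\tau_\pm|\le L,\qquad e_a(\tau_\pm)\le3\delta. \tag{4.7}$$

**Proof.** Classify the tracks by the number $D=2^id$ such that $D\le\min|t_\pm|<2D$, and by the side on which this minimum is attained. There are $O(\ln(2/d))$ classes. Fix one class, say with $t_+<2D$. Divide $[0,1]$ into $O(1/D)$ intervals of length at most $D/2$, and consider the tracks of the class whose abscissas lie in one such interval. Let $E$ be the set of these abscissas. It suffices to bound the exceptional part of $E$ by $C\kappa^{1/8}D$.

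*The curvatures nearly agree.* For two of these tracks, the function
$$R(\xi):=e_{a'}(\xi-x')-e_a(\xi-x)$$
is a quadratic polynomial with leading coefficient $(q'-q)/2$. The hypotheses give
$$R(x')\le2\kappa D^2,\qquad R(x+t_\pm)\ge-5\kappa t_\pm^2 .$$
The points $x+t_\pm$ lie on opposite sides of $x'$, at distances between $|t_\pm|/2$ and $3|t_\pm|/2$. The second divided difference of $R$ at these three points is therefore at least $-C\kappa$. By symmetry, $|q-q'|\le C\kappa$. Choose $\bar q$ such that $2\kappa\le\bar q-q\le C\kappa$ for all the tracks considered.

*A concave envelope.* Let $W(\xi):=V(\xi)-\bar q\xi^2/2$. The formula
$$\lambda_a(x+t):=W(x+t)+e_a(t)+\delta+\tfrac12(\bar q-q)t^2$$
defines an affine function $\lambda_a$. It satisfies $\lambda_a\ge W$ within distance $4r$ of $x$, and
$$\lambda_a(x)=W(x)+\delta,\qquad\lambda_a(x+t_+)\le W(x+t_+)+C\kappa D^2 .$$
Thus $\lambda_{a'}-\lambda_a$ is at most $\delta$ at $x'$ and at least $-C\kappa D^2$ at $x+t_+\ge x'+D/2$. Its slope is at least $-C\kappa D$. By symmetry, the slopes of all the $\lambda_a$ differ by at most $C\kappa D$.

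The function $U:=\inf_a\lambda_a$ is therefore finite and concave, and the measure $-U''$ has total mass at most $C\kappa D$. On $E$ we have $W\le U\le W+\delta$.

*Two exceptional sets.* First discard the points $x$ for which $-U''([x-L,x+L])>\delta/L$. By Fubini's theorem and Markov's inequality, they have measure at most $C\kappa DL^2/\delta=C\kappa^{1/4}D$.

Next discard the points $x\in E$ for which $[x+\ell,x+L]$ misses $E$. In any interval of length $L$ these points form a set of diameter at most $\ell$. Since $L\le d\le D$, their measure is at most $CD\ell/L=C\kappa^{1/8}D$. Do the same for $[x-L,x-\ell]$.

Let $a$ be a track at a remaining point $x$, and choose $\tau_-<0<\tau_+$ with $x+\tau_\pm\in E$ and $\ell\le|\tau_\pm|\le L$. The function $\psi:=\lambda_a-U$ is convex and nonnegative, and $\psi(x)\le\delta$. For $|\tau|\le L$,
$$\psi(x+\tau)+\psi(x-\tau)\le2\psi(x)+|\tau|\,\delta/L\le3\delta .$$
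Hence $e_a(\tau_\pm)+\delta\le(\lambda_a-W)(x+\tau_\pm)\le4\delta$. ■

We next show that every approximate minimizer carries an admissible track. Put
$$K:=4As,\qquad c_0:=\frac{\beta}{100K^{m+1}},\qquad\Lambda_j:=\delta^{-c_0K^j}\quad(0\le j\le m+1).$$

**Lemma 4.3** *Let $x\in[0,1]$ be regular. For all sufficiently small $\delta$ and every $y\in S_\delta(x)$, we have $f_{yy}(x,y)\succeq-C\delta^{\beta/3}I$, and some track $(x,y,v)$ is $\Lambda_j$-admissible for some $j\le m$.*

**Proof.** Let $u=(u_0,u_1)\in\mathbb R\times\mathbb R^m$ be a unit vector and let $t=\delta^{1/3}$. Since $f\ge V$ and $x$ is regular,
$$f(z+tu)+f(z-tu)-2f(z)\ge-C_xt^2u_0^2-2\delta .$$
By Taylor's formula, the matrix
$$\nabla^2f(z)+\operatorname{diag}(C_x,0,\dots,0)+C\delta^{\beta/3}I$$
is positive semidefinite. This gives the first assertion. By the Cauchy–Schwarz inequality it also gives, for unit vectors $e\in\mathbb R^m$,
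$$(e^Tf_{xy})^2\le C_x\big(e^Tf_{yy}e+C\delta^{\beta/3}\big). \tag{4.8}$$

One of the $m+1$ disjoint intervals $(\Lambda_{j+1}^{-1/2},\Lambda_j^{-1/2}]$, $0\le j\le m$, contains no eigenvalue of $f_{yy}$. Let $e_i$ be orthonormal eigenvectors of $f_{yy}$ with eigenvalues $\lambda_i$, and set
$$v:=-\sum_{\lambda_i>\Lambda_j^{-1/2}}\lambda_i^{-1}(e_i^Tf_{xy})\,e_i .$$
Then $|v|\le C\Lambda_j^{1/2}\le\Lambda_j$. The vector $f_{xy}+f_{yy}v$ is the projection of $f_{xy}$ on the span of the other eigenvectors. By (4.8), its norm is at most
$$C_x\Lambda_{j+1}^{-1/4}=C_x\Lambda_j^{-As}\le\Lambda_j^{-A(s-2)}$$
for small $\delta$. ■

**Theorem 4.1** *For $s>m+1$ there is $\theta=\theta(s,m)>0$ with the following property. If $Y=[-1,1]^m$ and $f\in C^s(\mathbb R^n\times\mathbb R^m)$, then for almost every $x$, as $\rho\to\infty$,*
$$\nabla\gamma_\rho(x)=\nabla V(x)+O(\rho^{-1/2-\theta}),\qquad\nabla^2\gamma_\rho(x)=\nabla^2V(x)+O(\rho^{-\theta}).$$

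**Proof.** By Remark 2.1 we may work in the setting of this section. Let $\delta$ run through the numbers $2^{-k}$. Put $\kappa:=1/\Lambda_0=\delta^{c_0}$ and $\Lambda:=\Lambda_{m+1}=\delta^{-\beta/100}$, and let $\ell,L$ be as in Lemma 4.2. Call a track *persistent* if $|v|\le\Lambda$ and (4.7) holds.

*Step 1. Existence of persistent tracks.* Let $r_j,h_j,d_j$ correspond to $\Lambda_j$, $j\le m$. We have
$$\delta\le\Lambda_{j+1}^{-1/2}=h_j^{2s}\le\kappa d_j^2 .$$
So Lemma 4.1 applies. By (4.2), Lemma 4.2 then applies to the $\Lambda_j$-admissible tracks outside the exceptional set of Lemma 4.1. All exceptional sets together have measure at most $C\delta^{c_0/8}\ln(1/\delta)$, which is summable over $k$.

The Borel–Cantelli lemma and Lemma 4.3 now give the following for almost every regular $x$: for all small $\delta=2^{-k}$, every $y\in S_\delta(x)$ carries a persistent track. Fix such an $x$.

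*Step 2. Comparison of tracks.* Let $a$ be any track at $x$ with $|v|\le2\Lambda$. Since $\Lambda^3L^{2+\beta}=o(\delta)$, (4.2) gives $e_a\ge-2\delta$ on $[-L,L]$. If $a'$ is a persistent track at $x$, then
$$(p-p')\tau+\tfrac12(q-q')\tau^2=e_a(\tau)-e_{a'}(\tau)\ge-5\delta\quad\text{for }\tau=\tau'_\pm. \tag{4.9}$$
Choosing the sign for which $(p-p')\tau\le0$, we get
$$q\ge q'-10\kappa^{1/2}. \tag{4.10}$$
If in addition $q\le q'+C\kappa^{1/2}$, then the two signs in (4.9) give
$$|p-p'|\le5\delta/\ell+C\kappa^{1/2}L\le C\delta^{1/2}\kappa^{1/8}. \tag{4.11}$$

For each $\delta$, choose a persistent track with $y\in S(x)$. Its slope is $V'(x)$; denote its curvature by $q_\delta$. Its defect at $\tau_+$ is $O(\delta)=o(\tau_+^2)$, so $q_\delta\to V''(x)$. Applying (4.10) at the levels $\delta$ and $\delta/2$ gives $|q_\delta-q_{\delta/2}|\le C\kappa^{1/2}$. Summing over the levels, we get $|q_\delta-V''(x)|\le C\kappa^{1/2}$.

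By (4.10), every persistent track therefore has curvature $V''(x)+O(\kappa^{1/2})$. By (4.10) and (4.11), every track with $|v|\le\Lambda$ and $q\le V''(x)+C\kappa^{1/2}$ satisfies
$$p=V'(x)+O(\delta^{1/2}\kappa^{1/8}),\qquad q=V''(x)+O(\kappa^{1/2}). \tag{4.12}$$

*Step 3. A vector field.* Take a smooth partition of unity $\{\chi_i\}$ on the torus, with supports of diameter $O(\delta^{1/4})$ and bounded overlap, and with $|\nabla\chi_i|\le C\delta^{-1/4}$. If the support of $\chi_i$ meets $S_\delta(x)$, choose a persistent track $(x,y^i,v^i)$ with $y^i$ in that support. Otherwise set $v^i=0$. Define
$$v^*:=\sum_i\chi_iv^i,\qquad v(y):=2^{-m}\sum_\sigma\sigma v^*(\sigma y),$$
where $\sigma$ runs over the diagonal matrices with entries $\pm1$. Then $|v|\le\Lambda$ and $|\nabla v|\le B:=C\Lambda\delta^{-1/4}$. The component $v_i$ is odd and $2\pi$-periodic in $y_i$. It vanishes for $y_i\in\{0,\pi\}$, and hence $|v_i|\le CB|\sin y_i|$.

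The reflections $\sigma$ map persistent tracks to persistent tracks. So for $y\in S_\delta(x)$, the vector $v(y)$ is a convex combination of vectors of persistent tracks located within $O(\delta^{1/4})$ of $y$. We now use the Hölder continuity of $\nabla^2f$ and the lower bound on $f_{yy}$ in Lemma 4.3. They show that the curvature $q(y)$ of the track $(x,y,v(y))$ satisfies
$$q(y)\le V''(x)+C\kappa^{1/2}+C\Lambda^2(\delta^{\beta/4}+\delta^{\beta/3})\le V''(x)+C\kappa^{1/2}.$$
Thus its slope $p(y)$ and curvature $q(y)$ satisfy (4.12) for every $y\in S_\delta(x)$. Outside $S_\delta(x)$ we define $p(y)$ and $q(y)$ by the same formulas.

*Step 4. Change of variables.* Given a large $\rho$, choose $\delta=2^{-k}$ with $(m+3)\ln\rho\le\rho\delta<2(m+3)\ln\rho$. For small $t$, the map $y\mapsto y+tv(y)$ is a diffeomorphism of $(0,\pi)^m$. By (4.1),
$$\exp[-\rho\gamma_\rho(x+t)]=\int_{(0,\pi)^m}\exp[-\rho\Phi(t,y)]\prod_i\sin y_i\,dy,$$
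where
$$\Phi(t,y):=f(x+t,y+tv)-\rho^{-1}\ln\Big(\det(I+t\nabla v)\prod_i\frac{\sin(y_i+tv_i)}{\sin y_i}\Big).$$
Differentiating at $t=0$, we obtain
$$\gamma_\rho'(x)=\mathrm E\,\Phi_t,\qquad\gamma_\rho''(x)=\mathrm E\,\Phi_{tt}-\rho\,\mathrm{Var}(\Phi_t),$$
with $\Phi_t=p(y)+O(B/\rho)$ and $\Phi_{tt}=q(y)+O(B^2/\rho)$. Since $B\le C\delta^{-0.26}$ and $1/\rho\le\delta$, these errors are smaller than those in (4.12). The complement of $S_\delta(x)$ has probability $O(\rho^{-3})$ by Lemma 2.1, and there $\Phi_t=O(\Lambda)$ and $\Phi_{tt}=O(\Lambda^2)$. Consequently
$$\gamma_\rho'(x)-V'(x)=O(\delta^{1/2}\kappa^{1/8}),\qquad\gamma_\rho''(x)-V''(x)=O(\kappa^{1/2}+\rho\delta\kappa^{1/4}).$$
The theorem follows with $\theta=c_0/9$. ■

## 5 The rate for highly smooth objectives

The exponent $\theta$ found above is small. For large $s$ a different argument gives much more.

We return to the original coordinates on $Y=[-1,1]^m$, with $n=1$ and $s>m+1$. For large $k$ let
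$$h:=2^{-k},\qquad\delta:=h^s,\qquad N:=\lceil(m+1)\ln(1/\delta)\rceil .$$
Tile $[0,1]\times Y$ by cubes $I\times Q$ of side $h$. On each of them let $P$ be as in (2.2), and put $V_Q(x):=\min_{y\in Q}P(x,y)$ for $x\in I$. This function is continuous and tame, and $V_Q\ge V-C\delta$. Call $Q$ *active* at $x$ if $V_Q(x)\le V(x)+N\delta$. For almost every $x$ we may define
$$G_1(x):=\max_{Q\text{ active at }x}|V_Q'(x)-V'(x)| .$$

**Lemma 5.1** *For every $\eta>0$, we have $\int_0^1G_1\,dx\le C_\eta\,\delta h^{-m-1-\eta}$.*

**Proof.** Fix $I$. Let $Y_Q(x)$ be the compact set of points $y\in Q$ such that
$$P(x,y)-V_Q(x)\le C_1\delta,\qquad|P_{y_i}(x,y)|\le C_1\delta/h\ \text{ whenever }|y_i|<1 .$$
For a suitable constant $C_1$ it contains $S(x)\cap Q$. Let $b_Q(x)$ be the maximum of $|P_x-V_Q'|$ over $Y_Q(x)$, or $0$ if this set is empty. Take a tame selection $y(x)$ of maximizers. Then
$$P_x-V_Q'=\frac d{dx}\big[P(x,y(x))-V_Q(x)\big]-P_y^Ty'(x),$$
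and $y_i'=0$ almost everywhere on the set where $|y_i|=1$. Proposition 2.3(2) gives $\int_Ib_Q\le C\delta$.

At almost every $x$, a cube $Q$ that meets $S(x)$ is active and satisfies
$$|V_Q'-V'|\le b_Q+C\delta/h. \tag{5.1}$$

It remains to compare active cubes with one another. Arrange the cubes $Q$ as the leaves of a balanced binary tree. For a node $B$ let $W_B:=\min_{Q\in B}V_Q$, and let $\hat B$ be the parent of $B$. Let $W$ be the function at the root. If $Q$ is active, then $V_Q\le W+2N\delta$. Hence $0\le W_B-W_{\hat B}\le2N\delta$ along the path from $Q$ to the root, and
$$|V_Q'-W'|\le H:=\sum_B|W_B'-W_{\hat B}'|\,\mathbf 1_{\{W_B-W_{\hat B}\le2N\delta\}} .$$
By Proposition 2.3(2) and (4), the term of $B$ has integral at most $C_{\eta'}N\delta|\hat B|^{1+\eta'}$ for every $\eta'>0$. Summing over the tree, we get $\int_IH\le C_\eta\delta h^{-m-\eta}$.

By (5.1), $G_1\le2H+\sum_Qb_Q+C\delta/h$. Integrate over $I$ and sum over the $1/h$ intervals. ■

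**Theorem 5.1** *Let $Y=[-1,1]^m$ and $f\in C^s(\mathbb R^n\times\mathbb R^m)$ with $s>m+1$. For every $a<1-(m+1)/s$ and almost every $x$,*
$$\nabla\gamma_\rho(x)-\nabla V(x)=O(\rho^{-a}).$$

**Proof.** By Remark 2.1, let $n=1$. We treat all $\rho\in[1/\delta,2^s/\delta]$ together.

Split each cube $I\times Q$ into the layers $\{i\delta\le P-V_Q<(i+1)\delta\}$, $0\le i<N$, and the top layer $\{P-V_Q\ge N\delta\}$. Up to a null set, we decompose each layer into open cells such that every width $\xi_i'-\xi_i$ either is at most $\exp[-N]$ throughout the cell or varies by a factor of at most $2$. To do so, apply Proposition 2.3(3), cut the base of each cell into $O(N)$ tame sets according to the dyadic size of the last width, and repeat with these sets. This gives $O(N^{m+1})$ tame cells per cube.

Parametrize a cell by $y=\Psi(x,u)$, $u\in(0,1)^m$, as in Section 2. The Jacobian $j(x,u)\le1$ is the product of the widths. For each $u$, Proposition 2.3(2) gives
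$$\int|\Psi_x|\,dx\le Ch,\qquad\int|j_x|\,dx\le C\sup j. \tag{5.2}$$
Put $g(x,u):=f(x,\Psi(x,u))$ and $Z:=\exp[-\rho\gamma_\rho]$. Then $Z$ is the sum over the cells of $\int\exp[-\rho g]\,j\,du$. By (5.2) and Fubini's theorem, we may differentiate under these integrals for almost every $x$:
$$\gamma_\rho'-V'=\frac1Z\sum_{\text{cells}}\int\big[(g_x-V')\,j-\rho^{-1}j_x\big]\exp[-\rho g]\,du. \tag{5.3}$$
There are two kinds of terms.

(i) Suppose that $Q$ is active at $x$, the cell is not in the top layer, and all its widths vary by a factor of at most $2$. Then $j\exp[-\rho g]$ varies with $u$ by a bounded factor, so $j\exp[-\rho g]/Z\le C$. The term is bounded by the $\mu_\rho$-probability of the cell's fiber times $G_1(x)$, plus
$$C\int\big(|g_x-V_Q'|+\delta|j_x|/j\big)\,du .$$
Write $g-V_Q=(f-P)(x,\Psi)+(P-V_Q)(x,\Psi)$. By (2.2), (5.2) and Proposition 2.3(2), the displayed expression has integral at most $C\delta$ in $x$.

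(ii) In every other case, either $g-V\ge(N-C)\delta$ or $\sup j\le\exp[-N]$. By Lemma 2.1, the term is bounded by
$$C\delta^{-m}\exp[-N]\int\big(1+|\Psi_x|+|j_x|/\sup j\big)\,du .$$
This also has integral at most $C\delta$ in $x$.

There are $O(N^{m+1}h^{-m-1})$ cells, and the probabilities in (i) sum to at most $1$. With Lemma 5.1 we obtain a function $G^{(k)}$, independent of $\rho$, such that
$$|\gamma_\rho'-V'|\le G^{(k)}\ \text{ almost everywhere},\qquad\int_0^1G^{(k)}dx\le C_\eta h^{s-m-1-\eta}.$$
By continuity in $\rho$, one null set serves for the whole range of $\rho$. Choose $\eta<s(1-a)-m-1$. Then $\sum_k2^{ksa}G^{(k)}$ is integrable, and hence finite almost everywhere. This proves the theorem. ■

**Corollary 5.1** *We have $\alpha(s,m)=1/2$ for $2\le s\le m+1$, and $\alpha(s,m)>1/2$ for $s>m+1$. The bounds* (1.2) *hold for $s\ge m+1$. In particular, $\alpha(s,m)=1-(m+1)/s+O(s^{-2})$ as $s\to\infty$ with $m$ fixed.*

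**Proof.** For $s\ge m+1$ we have $\nu=m(s-2)/(s-1)$. Thus $(s-1)/(s+\nu)$ is the right side of (1.2), and it equals $1/2$ at $s=m+1$. The assertions follow from Proposition 2.2 and Theorems 3.1, 4.1 and 5.1. For the excluded pair $(s,m)=(2,1)$, use that $\alpha(s,1)$ is nondecreasing in $s$ and let $s\downarrow2$. ■

For $f\in C^\infty$, the gradient error is therefore $O(\rho^{-1+\eta})$ almost everywhere, for every $\eta>0$. The exponent $1$ cannot be exceeded, since $f=\exp[x]\,|y|^2$ gives $V\equiv0$ and $\gamma_\rho'\sim m/(2\rho)$.

**Remark 5.1** For an arbitrary compact set $Y$, Theorems 4.1 and 5.1 remain valid at almost every $x$ with $S(x)\subset\operatorname{int}Y$. To see this, fix such a point $\bar x$. Take a smooth cutoff $0\le\chi\le1$ that is supported in $\operatorname{int}Y$ and equals $1$ near $S(\bar x)$. Consider the objective $\chi f+(1-\chi)(V(\bar x)+1)$ on a cube containing $Y$. For $x$ near $\bar x$, both objectives exceed $V(x)$ by a fixed amount at their feasible points with $\chi\ne1$. So the value functions agree. By (2.1), the first two derivatives of the entropy functions differ by amounts that are exponentially small in $\rho$.

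## 6 Conclusions

For a lower level program on an $m$-dimensional cube, we have found the smoothness at which the integral entropy function begins to behave better than semiconcavity alone guarantees. For $2\le s<m+1$, the almost everywhere rate $\sqrt{\ln\rho/\rho}$ is optimal and second order consistency can fail almost everywhere. For $s>m+1$, the rate improves by a power of $\rho$ and second order consistency holds almost everywhere, however degenerate the lower level program is.

These statements concern a fixed typical value of $x$, and they do not by themselves bound the number of iterations of a smoothing algorithm. Two questions remain open: the exact value of $\alpha(s,m)$ within the range (1.2) for $s>m+1$, and the convergence of the Hessians at $s=m+1$.

## References

[1] J.H. Alcantara and A. Takeda, *Theoretical smoothing frameworks for nonsmooth simple bilevel problems*, arXiv:2401.17852.

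[2] L. Barbet, M. Dambrine, A. Daniilidis and L. Rifford, *Sard theorems for Lipschitz functions and applications in optimization*, Israel J. Math., **212**(2016), 757-790.

[3] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.

[4] V. De Bortoli and A. Desolneux, *On quantitative Laplace-type convergence results for some exponential probability measures, with two applications*, arXiv:2110.12922.

[5] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[6] S.C. Fang and S.Y. Wu, *Solving min-max problems and linear semi-infinite programs*, Comput. Math. Appl., **32**(1996), 87-93.

[7] C.-R. Hwang, *Laplace's method revisited: weak convergence of probability measures*, Ann. Probab., **8**(1980), 1177-1182.

[8] P. Ievlev, *Laplace asymptotics near stratified minimum sets*, arXiv:2608.02626.

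[9] C. Jarzynski, *Targeted free energy perturbation*, Phys. Rev. E, **65**(2002), 046122.

[10] G.-H. Lin, M. Xu and J.J. Ye, *On solving simple bilevel programs with a nonconvex lower level program*, Math. Program., **144**(2014), 277-305.

[11] S. Masiha, Z. Shen, N. Kiyavash and N. He, *Superquantile-Gibbs relaxation for minima-selection in bilevel optimization*, arXiv:2505.05991.

[12] E. Naldi, H. Labarrière, C. Molinari and S. Villa, *Convergence of zeroth-order proximal point algorithms in the high-temperature regime*, arXiv:2605.11929.

[13] M. Sharir and P.K. Agarwal, *Davenport-Schinzel Sequences and Their Geometric Applications*, Cambridge University Press, 1995.

[14] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J., **1**(1935), 514-517.

[15] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann., **264**(1983), 495-515.

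[16] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, Berlin, 2004.
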